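\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{{\rm U}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Sharp limits of hidden convexity for quadratic programs\\ with centered norm constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far hidden convexity can fail when a quadratic function vanishing at the origin is minimized over a bounded set defined by $m$ constraints $N_i(x)^2\le1$, where the $N_i$ are seminorms. The failure is measured by the ratio of the Lagrangian dual value to the optimal value. Over all dimensions, the worst ratio is $(2+o(1))\sqrt m$ as $m\to\infty$, whereas it is known to be logarithmic for ellipsoids. For $N_i(x)=\|C_ix\|_p$ with fixed $1\le p<2$, it is $(c_p+o(1))m^{1-p/2}$ with an explicit constant $c_p$. For one constraint the worst ratio is exactly $3/2$. Moreover, the worst relative gap of each individual norm is determined, within a factor $16/3$, by the distance of its planar sections from ellipses. As applications, we obtain an S-lemma with optimal loss and a sharp bound on the nonconvexity of homogeneous convex quadratic constraint systems whose right-hand sides vary in $m$ groups.
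\end{abstract}

\section{Introduction}

For real functions $f,g_1,\ldots,g_m$ on $\R^n$, let
$$
\U(f,g_1,\ldots,g_m):=\{(f(x),g_1(x),\ldots,g_m(x)):x\in\R^n\}+\R^{m+1}_+ .
$$
This set may be convex although $f$ is not. Together with Slater's condition, such hidden convexity yields the S-lemma and strong duality for the minimization of $f$ under the constraints $g_i$ (see \cite{LH,PT}). The basic example is the trust-region problem.

For $m=1$, the set is convex whenever $f$ and $g_1$ are quadratic. This goes back to Polyak \cite{Polyak} for strictly convex $g_1$, and to Tuy and Tuan \cite{TT} in general. Complete proofs are given in \cite{FO} and, by restriction to lines, in \cite[Theorem~4.1]{HHNTT}. Zeng and Pong \cite{ZP} proved strong duality for regularizers that are nondecreasing convex functions of the squared Euclidean norm.

For $m\ge2$, convexity can fail \cite{JL}. Huy, Hung, Nghi, Tuan and Tuyen \cite[Theorem~3.1]{HHNTT} consider an arbitrary quadratic $f$ and convex quadratics $g_i$, one of which, $g_{i_0}$, is strictly convex. They prove convexity under two assumptions: $({\rm H}_1)$ some function $f+\lambda g_{i_0}$ is convex, and $({\rm H}_2)$ this function shares a nonzero recession direction with the other constraints. The case of three quadratic forms is settled in \cite{TH}. Without such assumptions, the main quantitative result is due to Nemirovski, Roos and Terlaky \cite{NRT}. For $m$ ellipsoids with a common center, the dual value is within a factor $O(\log m)$ of the optimal value, and this order is attained.

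All these results use the Euclidean structure of each constraint. This leads to the following question.

\smallskip
\emph{How much hidden convexity remains if $({\rm H}_2)$ is dropped and the trust regions are balls of arbitrary norms?}
\smallskip

The question also concerns quadratic systems themselves. A maximum of convex quadratic forms is a squared seminorm. Hence squared seminorms describe the sections of $\U$ on which several quadratic constraints share a right-hand side.

We answer it for constraints with a common center. Consider
\begin{equation}\tag{$NP$}
P(f):=\min\{f(x):N_i(x)^2\le1,\ i=1,\ldots,m\},
\end{equation}
where $f$ is quadratic, $f(0)=0$, the $N_i$ are seminorms, and the feasible set is bounded. Let $D(f)\le P(f)\le0$ be the Lagrangian dual value. Let $\Gamma_m$ be the least constant such that $D(f)\ge\Gamma_mP(f)$ for all such problems in all dimensions. Hidden convexity would give the constant $1$, and an elementary argument gives $\Gamma_m\le m+1$. Our results are as follows.

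\begin{itemize}
\item We have $\Gamma_m=(2+o(1))\sqrt m$ as $m\to\infty$. The lower bound $\Gamma_m\ge 2m/(\sqrt m+1)$ holds for every $m$ and comes from an explicit example (Theorem~\ref{main}).
\item For constraints $\|C_ix\|_p^2\le1$ with fixed $1\le p<2$, the worst ratio is $(c_p+o(1))m^{1-p/2}$, with $c_p$ given in \eqref{cp}. Thus the logarithmic bound fails for every $p<2$ (Theorem~\ref{main}).
\item For a single norm, the worst ratio lies between $1+\frac3{16}(1-d^{-2})$ and $2-d^{-2}$. Here $d$ is the largest Banach--Mazur distance of a planar section from the Euclidean plane. Moreover, $\Gamma_1=3/2$ (Theorem~\ref{one}).
\item The number $\Gamma_m$ is the exact worst-case nonconvexity of $\U$ for a quadratic objective and any number of positive definite quadratic forms whose right-hand sides vary in $m$ groups (Theorem~\ref{groups}).
\end{itemize}

To our knowledge these estimates are new. The main tool is a rounding procedure. Rounding by random signs comes from \cite{NRT}, and its connection with the type-$2$ constant of a norm is developed in \cite{BLN}. Our norms have no dimension-free type-$2$ bound, so signs alone do not suffice. We first draw a sparse sample, with scales chosen according to the room left in each constraint. We then remove collisions by the standard alteration method \cite{AS}. For one norm we use contact points of the John ellipse, in the spirit of the characterizations of inner product spaces by Day \cite{Day} and Schoenberg \cite{Sch}.

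Section~2 contains the preliminary lemmas. Section~3 treats $m$ constraints and Section~4 treats one constraint. Section~5 gives the applications to quadratic systems and the S-lemma.

\section{Notation and preliminaries}

A quadratic function is a real polynomial of degree at most two, and a quadratic form is a homogeneous one of degree two. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\mathbf 1$ for the vector of ones. Random signs $\epsilon_j$ are independent and uniform on $\{-1,1\}$.

A system $N=(N_1,\ldots,N_m)$ of seminorms on $\R^n$ is \emph{admissible} if $\|x\|_N:=\max_iN_i(x)$ is a norm. Its unit ball $K$ is the feasible set of $(NP)$. The dual value is
$$
D(f):=\sup_{\lambda\in\R^m_+}\ \inf_{x\in\R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_i\big(N_i(x)^2-1\big)\Big\}.
$$
Let $\Gamma(N)$ be the least $\gamma\ge1$ such that $D(f)\ge\gamma P(f)$ for every quadratic $f$ with $f(0)=0$. Then $\Gamma_m$ is the supremum of $\Gamma(N)$ over all $n$ and all admissible systems of $m$ seminorms. We denote by $\Gamma_{m,p}$ the supremum over admissible systems $N_i(x)=\|C_ix\|_p$, with matrices $C_i$ of any size.

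A quadratic function $h$ is \emph{normalized} if $h(0)=0$ and $h\le1$ on $K$. Write $h=Q+\ell$, with $Q$ a quadratic form and $\ell$ linear. Since $K=-K$, we have $Q+|\ell|\le1$ on $K$. Therefore $Q$ is normalized too, and
\begin{equation}\label{ray}
Q(x)\le\|x\|_N^2,\qquad h(x)\le\max\{1,\|x\|_N^2\}\qquad(x\in\R^n).
\end{equation}
A random vector $Z$ is \emph{feasible on average} if it takes finitely many values and $\E N_i(Z)^2\le1$ for all $i$.

Part (a) of the next lemma is the usual description of the dual problem as a convexification (see \cite{LR}).

\begin{lemma}\label{dual}
Let $N$ be admissible and let $f$ be quadratic.
\begin{itemize}
\item[\rm(a)] The supremum defining $D(f)$ is attained, and
\begin{align*}
D(f)&=\inf\{\E f(Z):Z\text{ is feasible on average}\}\\
&=\inf\{r:(r,\mathbf 1)\in\conv\U(f,N_1^2,\ldots,N_m^2)\}.
\end{align*}
\item[\rm(b)] For $\gamma\ge1$, we have $\Gamma(N)\le\gamma$ if and only if $\E h(Z)\le\gamma$ whenever $h$ is normalized and $Z$ is feasible on average. In particular, $\Gamma(N)\le m+1$.
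\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\omega\in\R^m_+$, let $\psi(\omega)$ be the infimum of $\E f(Z)$ over finitely valued $Z$ with $\E N_i(Z)^2\le\omega_i$ for all $i$. Both infima in the statement equal $\psi(\mathbf 1)$. The function $\psi$ is convex and nonincreasing. It is finite because $f\ge-C(1+\sum_iN_i^2)$ for some $C$. Hence it has a subgradient $-\lambda$ at $\mathbf 1$, with $\lambda\ge0$. For every $x$,
$$
f(x)\ge\psi\big(N_1(x)^2,\ldots,N_m(x)^2\big)\ge\psi(\mathbf 1)-\sum_i\lambda_i\big(N_i(x)^2-1\big).
$$
So this $\lambda$ has dual value at least $\psi(\mathbf 1)$. Taking expectations in the Lagrangian gives $D(f)\le\psi(\mathbf 1)$.

(b) If $\Gamma(N)\le\gamma$ and $h$ is normalized, then $D(-h)\ge-\gamma$, and (a) applies. For the converse, take $h=-f/t$ with $t>-P(f)$ and let $t\downarrow-P(f)$. Finally, \eqref{ray} gives $h\le1+\sum_iN_i^2$.
\end{proof}

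The linear part of the objective contributes only a lower-order term.

\begin{lemma}\label{linear}
Let $N$ be admissible and $H\ge1$. Suppose that $\sum_jQ(y_j)\le H$ for every normalized quadratic form $Q$ and every finite family $(y_j)$ satisfying
\begin{equation}\label{family}
\sum_jN_i(y_j)^2\le1,\qquad i=1,\ldots,m.
\end{equation}
Then $\Gamma(N)\le H+2\sqrt H$.
\end{lemma}

\begin{proof}
Let $h=Q+\ell$ be normalized and let $Z$ be feasible on average. Multiplying each value of $Z$ by the square root of its probability gives a family satisfying \eqref{family}. Hence $\E Q(Z)\le H$.

Put $\bar z=\E Z\in K$ and let $Z'$ be an independent copy of $Z$. Then $(Z-Z')/2$ is feasible on average, so $\E Q(Z)-Q(\bar z)\le2H$. For $t=H^{-1/2}$, the inequality $h(t\bar z)\le1$ gives $\ell(\bar z)\le t^{-1}-tQ(\bar z)$. Therefore
$$
\E h(Z)\le(1-t)\,\E Q(Z)+t\big(\E Q(Z)-Q(\bar z)\big)+t^{-1}\le H+2\sqrt H.\qedhere
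$$
\end{proof}

We use two concentration inequalities (see \cite{BLM}). Suppose that a function $Y$ of independent variables changes by at most $\delta_j$ when the $j$th variable changes. Then McDiarmid's inequality states that, for $t>0$,
\begin{equation}\label{mcd}
\Prob(Y>\E Y+t)\le\exp\Big(-2t^2\Big/\sum\nolimits_j\delta_j^2\Big).
\end{equation}
If $L$ is a sum of independent variables with values in $[0,\tau]$ and $\E L\le1$, then Bernstein's inequality gives
\begin{equation}\label{bern}
\Prob(L>\E L+t)\le\exp\Big(-\frac{t^2}{2\tau(1+t)}\Big).
\end{equation}

In the next lemma, each constraint is allowed one exceptional term.

\begin{lemma}\label{signs}
Let $X=\sum_j\epsilon_jw_j$ be a finite sum and let $a,\sigma>0$. Suppose that, for each $i$, we have $\E N_i(X)\le a$, and that $\sum_jN_i(w_j)^2\le\sigma^2$ after the deletion of at most one term, which may depend on $i$. Then
$$
\E\|X\|_N^2\le\big(a+\sigma\sqrt{2\ln(em)}\big)^2.
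$$
\end{lemma}

\begin{proof}
Reversing all signs does not change $N_i(X)$. So its distribution is unchanged if the sign of the exceptional term is fixed. Changing another sign $\epsilon_j$ changes $N_i(X)$ by at most $2N_i(w_j)$. By \eqref{mcd} and a union bound, $\Prob(\|X\|_N>a+t)\le me^{-t^2/(2\sigma^2)}$. Hence
$$
\E(\|X\|_N-a)_+^2\le\int_0^\infty\min\{1,me^{-s/(2\sigma^2)}\}\,ds=2\sigma^2\ln(em).
$$
Minkowski's inequality completes the proof.
\end{proof}

For $1\le p<2$ we consider the following condition on the system $N$:
\begin{equation}\tag{${\rm T}_p$}
N_i(x+y)^p+N_i(x-y)^p\le2N_i(x)^p+2N_i(y)^p\qquad\text{for all }x,y,i.
\end{equation}
Every system of seminorms satisfies $({\rm T}_1)$. The seminorms $\|C_ix\|_p$ satisfy $({\rm T}_p)$, because $\frac12(|s+t|^p+|s-t|^p)\le(s^2+t^2)^{p/2}\le|s|^p+|t|^p$ for real $s,t$. By induction, $({\rm T}_p)$ implies
\begin{equation}\label{type}
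\E N_i\Big(\sum_j\epsilon_jw_j\Big)^p\le\sum_jN_i(w_j)^p .
\end{equation}

\section{Main results}

For $1\le p<2$, put
\begin{equation}\label{cp}
\theta:=\frac p2,\qquad c_p:=\big(\theta^\theta(1-\theta)^{1-\theta}\big)^{1-1/\theta}.
\end{equation}
Thus $c_1=2$, and $c_p\to1$ as $p\uparrow2$.

\begin{theorem}\label{main}
For every $m$ we have $\Gamma_m\ge2m/(\sqrt m+1)$. As $m\to\infty$,
$$
\Gamma_m=(2+o(1))\sqrt m,
$$
and, for each fixed $p$,
$$
\Gamma_{m,p}=
\begin{cases}
(c_p+o(1))\,m^{1-p/2},&1\le p<2,\\
(2+o(1))\ln m,&2\le p<\infty,\\
(2+o(1))\sqrt m,&p=\infty.
\end{cases}
$$
For $1\le p<2$, the upper bound holds uniformly over all admissible systems satisfying $({\rm T}_p)$.
\end{theorem}

The range $2\le p<\infty$ is included for completeness. There the order of growth for $p=2$ is due to \cite{NRT}, and the constant follows from standard arguments. The other cases rest on the next two propositions. We begin with the extremal example.

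\begin{proposition}\label{lower}
Let $1\le p<2$. Define norms on $\R^m$ by
$$
N_i(x)^p:=(1-\theta)^\theta|x_i|^p+(\theta/m)^\theta\|x\|_p^p,\qquad i=1,\ldots,m,
$$
and let $f(x)=-\|x\|_2^2$. Then
$$
\frac{D(f)}{P(f)}\ge\frac{c_p\,m^{1-\theta}}{\Sigma_m},\qquad\text{where}\quad
\Sigma_m:=\big((1-\theta)^\theta+(\theta/m)^\theta\big)^{1/\theta}+\frac{(m-1)\theta}m .
$$
We have $\Sigma_m\to1$ as $m\to\infty$, and $\Sigma_m=1+m^{-1/2}$ if $p=1$.
\end{proposition}

\begin{proof}
Put $k=\theta^\theta(1-\theta)^{1-\theta}$. For $x\in K$, the numbers
$$
s=(1-\theta)^\theta\|x\|_\infty^p,\qquad t=(\theta/m)^\theta\|x\|_p^p
$$
satisfy $s+t\le1$. The weighted arithmetic--geometric mean inequality gives $s^{1-\theta}t^\theta\le k$. Hence
$$
\|x\|_2^2\le\|x\|_\infty^{2-p}\|x\|_p^p=\frac{(s^{1-\theta}t^\theta)^{1/\theta}}{k\,m^{-\theta}}\le\frac{m^\theta}{c_p}.
$$
Thus $-m^\theta/c_p\le P(f)<0$.

Let $Z$ be uniform on the vectors $\sqrt{m/\Sigma_m}\,e_j$, where $e_1,\ldots,e_m$ is the standard basis. Since $\sum_jN_i(e_j)^2=\Sigma_m$ for every $i$, it is feasible on average. By Lemma~\ref{dual}, $D(f)\le-m/\Sigma_m$. The statements on $\Sigma_m$ follow from its formula.
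\end{proof}

We now show that no system in any dimension is asymptotically worse.

\begin{proposition}\label{upper}
Fix $1\le p<2$. Let $N$ be an admissible system satisfying $({\rm T}_p)$, let $Q$ be a normalized quadratic form, and let $(y_j)$ be a finite family satisfying \eqref{family}. Then
$$
\sum_jQ(y_j)\le(c_p+o(1))\,m^{1-\theta}\qquad(m\to\infty),
$$
where the term $o(1)$ depends only on $m$ and $p$.
\end{proposition}

\begin{proof}
We may discard the vectors with $Q(y_j)\le0$. We shall construct a random vector $X$ with $\E\|X\|_N^2\le1+o(1)$ for which $\E Q(X)$ is a sufficiently large multiple of $\sum_jQ(y_j)$. Set
$$
\alpha=\theta^{1-\theta},\qquad\beta=(1-\theta)^{1-\theta},\qquad\kappa=(1-\alpha)^{1/p},\qquad\tau=m^{-(1-\theta)/8},
$$
and assume that $m$ is so large that $\tau<\kappa^2$. H\"older's inequality gives
\begin{equation}\label{holder}
\alpha b^\theta+\beta(1-b)^\theta\le1\qquad(0\le b\le1).
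\end{equation}

\medskip\noindent
\emph{Step 1: choice of scales.}
Put
$$
a_{ij}=N_i(y_j),\qquad\mu_j=\max_ia_{ij}\in(0,1],\qquad R_j=\{i:a_{ij}>\tau\mu_j\}.
$$
Call $j$ \emph{localized} if $|R_j|\le\tau^{-5}$, and \emph{spread} otherwise. For each constraint $i$, define
$$
J_i=\{j:\ j\text{ is localized and }i\in R_j\},\qquad
b_i=\sum_{j\notin J_i}a_{ij}^2,\qquad
\kappa_i=(1-\alpha b_i^\theta)^{1/p}\in[\kappa,1].
$$
The number $\kappa_i$ is the room that constraint $i$ will leave for one large term. Define
$$
s_j=\begin{cases}
\max_{i\in R_j}a_{ij}/\kappa_i,&j\text{ localized},\\
\mu_j/\tau,&j\text{ spread},
\end{cases}
\qquad\qquad u_j=y_j/s_j.
$$
For localized $j$ we have $\mu_j\le s_j\le\mu_j/\kappa$. It follows that
\begin{equation}\label{sizes}
N_i(u_j)\le\kappa_i\quad(j\in J_i),\qquad\qquad N_i(u_j)\le\tau\quad(j\notin J_i).
\end{equation}

By \eqref{holder}, $\kappa_i^2\ge\beta^{1/\theta}(1-b_i)$. Hence, by \eqref{family},
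$$
\sum_{j\text{ localized}}s_j^2\le\sum_i\sum_{j\in J_i}\frac{a_{ij}^2}{\kappa_i^2}\le\sum_i\frac{1-b_i}{\kappa_i^2}\le m\beta^{-1/\theta}.
$$
If $j$ is spread, then $\sum_ia_{ij}^2\ge\tau^{-3}\mu_j^2=s_j^2/\tau$. Since $\sum_{i,j}a_{ij}^2\le m$, the spread indices contribute at most $\tau m$ to $\sum_js_j^2$. Thus
\begin{equation}\label{W}
\sum_js_j^2\le W:=m(\beta^{-1/\theta}+\tau).
\end{equation}

\medskip\noindent
\emph{Step 2: sampling and removal of collisions.}
Put $\rho=\alpha W^{\theta-1}$ and $\pi_j=\rho s_j^2$. Since $W\ge m$, we have $\rho\le\tau^8$. Also $s_j\le1/\tau$, so $\pi_j<1$. Select each index $j$ independently with probability $\pi_j$, and let $\xi_j$ be the indicator that $j$ is selected. Delete every selected index that lies in some $J_i$ together with another selected index. The set $S$ of remaining indices satisfies
\begin{equation}\label{single}
|S\cap J_i|\le1,\qquad i=1,\ldots,m.
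\end{equation}

For $j\in J_i$ we have $s_j\le a_{ij}/(\tau\kappa)$. Therefore $\sum_{j\in J_i}\pi_j\le\tau^6/\kappa^2$. Each index lies in at most $\tau^{-5}$ of the sets $J_i$. By independence and a union bound,
$$
\Prob(j\in S)\ge(1-\tau/\kappa^2)\,\pi_j.
$$
Let $X=\sum_{j\in S}\epsilon_ju_j$, with signs independent of the selection. The cross terms of $Q(X)$ have mean zero. Since every $Q(y_j)$ is positive,
\begin{equation}\label{gain}
\E Q(X)=\sum_j\Prob(j\in S)\frac{Q(y_j)}{s_j^2}\ge(1-\tau/\kappa^2)\,\rho\sum_jQ(y_j).
\end{equation}

\medskip\noindent
\emph{Step 3: the size of $X$.}
Let $L_i=\sum_{j\notin J_i}\xi_jN_i(u_j)^p$. By H\"older's inequality and \eqref{W},
$$
\E L_i=\rho\sum_{j\notin J_i}(a_{ij}^2)^\theta(s_j^2)^{1-\theta}\le\rho\,b_i^\theta W^{1-\theta}=\alpha b_i^\theta=1-\kappa_i^p.
$$
The terms of $L_i$ are independent and lie in $[0,\tau]$, by \eqref{sizes}. Put $\Delta=\max_i(L_i-\E L_i)_+$. From \eqref{bern} we obtain
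$$
\E\Delta^2\le\tau^{1/2}+\int_{\tau^{1/4}}^\infty2tm\exp\Big(-\frac{t^2}{2\tau(1+t)}\Big)dt=o(1).
$$
Indeed, on the range of integration $t^2/(2\tau(1+t))\ge t\tau^{-3/4}/4$, and $\tau$ is a negative power of $m$.

Now condition on the selection. By \eqref{sizes} and \eqref{single}, for every $i$,
$$
\sum_{j\in S}N_i(u_j)^p\le\kappa_i^p+L_i\le1+\Delta,\qquad
\sum_{j\in S\setminus J_i}N_i(u_j)^2\le\tau^{2-p}L_i\le\tau^{2-p}(1+\Delta).
$$
By the first inequality and \eqref{type}, the conditional mean of $N_i(X)$ is at most $1+\Delta$. By the second and \eqref{single}, Lemma~\ref{signs} applies with $a=1+\Delta$ and $\sigma=\tau^{1-\theta}(1+\Delta)$. Averaging over the selection, we get
\begin{equation}\label{cost}
\E\|X\|_N^2\le\big(1+\tau^{1-\theta}\sqrt{2\ln(em)}\big)^2\,\E(1+\Delta)^2=1+o(1).
\end{equation}

Finally, $Q(X)\le\|X\|_N^2$ by \eqref{ray}. So \eqref{gain} and \eqref{cost} give
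$$
\sum_jQ(y_j)\le\frac{1+o(1)}\rho=(1+o(1))\,\alpha^{-1}\beta^{-(1-\theta)/\theta}m^{1-\theta}.
$$
The constant $\alpha^{-1}\beta^{-(1-\theta)/\theta}$ equals $c_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Case 1: $1\le p<2$.} Proposition~\ref{upper} and Lemma~\ref{linear} give the upper bound for all systems satisfying $({\rm T}_p)$. The norms in Proposition~\ref{lower} have the form $\|C_ix\|_p$ with diagonal $C_i$, which gives the lower bound.

\smallskip
\emph{Case 2: arbitrary seminorms, and $p=\infty$.} Every system satisfies $({\rm T}_1)$, so $\Gamma_{m,\infty}\le\Gamma_m\le(2+o(1))\sqrt m$. For $p=1$, the norms in Proposition~\ref{lower} are polyhedral. They can therefore be written as $\|C_ix\|_\infty$, and $\Gamma_{m,\infty}\ge2m/(\sqrt m+1)$.

\smallskip
\emph{Case 3: $2\le p<\infty$.} Let $(y_j)$ satisfy \eqref{family} and put $X=\sum_j\epsilon_jy_j$. Khintchine's inequality $(\E|\sum_j\epsilon_jt_j|^p)^{1/p}\le\sqrt p\,\|t\|_2$, applied coordinatewise, and Minkowski's inequality give $\E\|C_iX\|_p\le\sqrt p$. For a normalized form $Q$, Lemma~\ref{signs} yields
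$$
\sum_jQ(y_j)=\E Q(X)\le\big(\sqrt p+\sqrt{2\ln(em)}\big)^2.
$$
The upper bound follows from Lemma~\ref{linear}.

For the lower bound, fix $\eta\in(0,1)$. Let $n=\lceil\ln^2m\rceil$ and $s=(2(1-\eta)\ln m/n)^{1/2}$. Choose $a_1,\ldots,a_m$ independently and uniformly on the unit sphere of $\R^n$. The area of a spherical cap is at least that of its base. Hence, for a unit vector $x$ and large $m$,
$$
\Prob(a_i^Tx\ge s)\ge\frac{(1-s^2)^{(n-1)/2}}{2n}\ge m^{-1+\eta/2}.
$$
So $\max_ia_i^Tx<s$ with probability at most $\exp(-m^{\eta/2})$. The sphere has an $\eta s$-net with at most $(3/(\eta s))^n=\exp(O(\ln^3m))$ points. By a union bound, some choice of the $a_i$ satisfies $\max_i|a_i^Tx|\ge(1-\eta)s\|x\|_2$ for all $x$.

Take $N_i(x)=|a_i^Tx|$. Then $h(x)=(1-\eta)^2s^2\|x\|_2^2$ is normalized, and a vector $Z$ uniform on $\sqrt n\,e_1,\ldots,\sqrt n\,e_n$ is feasible on average. We have $\E h(Z)=2(1-\eta)^3\ln m$, and $\eta$ is arbitrary.
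\end{proof}

The following example shows that the order $\sqrt m$ already appears when all constraints but one are quadratic.

\begin{example}
Let $m=n+1$, $f(x)=-\|x\|_2^2$, and take the constraints $x_i^2\le1$ for $i\le n$ and $\|x\|_1^2/n\le1$. On the feasible set, $\|x\|_2^2\le\|x\|_\infty\|x\|_1\le\sqrt n$. A vector uniform on $\sqrt n\,e_1,\ldots,\sqrt n\,e_n$ is feasible on average. Hence $D(f)/P(f)\ge\sqrt{m-1}$.
\end{example}

\begin{remark}
By \cite[Corollary~1]{TH}, the set $\U(f,g_1,g_2)$ is convex when all three functions are quadratic forms and one of them is convex. This does not extend to squared norms. For $m=2$ and $p=1$, Proposition~\ref{lower} gives a quadratic form and two norms on $\R^2$ with $D(f)/P(f)\ge4(\sqrt2-1)>1.65$.
\end{remark}

\section{Hidden convexity of a trust-region system with one norm}

In this section $m=1$, $n\ge2$, and $N_1=\|\cdot\|$ is a norm on $\R^n$. A norm is called Euclidean if it comes from an inner product. For a two-dimensional subspace $E$, let $d(E)$ be the least $t$ for which some Euclidean norm $|\cdot|$ on $E$ satisfies $\|z\|\le|z|\le t\|z\|$. Put
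$$
d:=\sup_Ed(E),\qquad\varepsilon:=1-d^{-2}.
$$
By the parallelogram law \cite{JvN}, $\varepsilon=0$ if and only if $\|\cdot\|$ is Euclidean.

We use John's theorem in the plane \cite{John,TJ}. It provides a Euclidean norm $|\cdot|$ on $E$ with $\|z\|\le|z|\le\sqrt2\|z\|$, together with at most three vectors $u_k$ and weights $t_k>0$ such that
\begin{equation}\label{john}
\|u_k\|=|u_k|=1,\qquad\sum_kt_k=2,\qquad\sum_kt_k\langle u_k,z\rangle^2=|z|^2\quad(z\in E).
\end{equation}
In particular, $d^2\le2$ and $\varepsilon\le1/2$.

\begin{theorem}\label{one}
For every norm on $\R^n$, $n\ge2$,
$$
1+\tfrac3{16}\,\varepsilon\ \le\ \Gamma(\|\cdot\|)\ \le\ 1+\varepsilon\ \le\ \tfrac32 .
$$
If some central planar section of the unit ball is a parallelogram, then $\Gamma(\|\cdot\|)=3/2$. This is the case for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Hence $\Gamma_1=3/2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $f=q+\ell$, where $q$ is a quadratic form and $\ell$ is linear, and suppose that $f\ge-1$ on $K$. By Lemma~\ref{dual}, it suffices to find $\lambda\ge0$ such that
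\begin{equation}\label{goal}
f(z)+\lambda(\|z\|^2-1)\ge-1-\varepsilon
\end{equation}
for all $z$. At $z=0$ this says that $\lambda\le1+\varepsilon$. For each $z$, the solutions in $[0,1+\varepsilon]$ form a compact interval. Compact intervals that meet pairwise have a common point. So it is enough to solve \eqref{goal} separately on each two-dimensional subspace $E$. This two-point reduction parallels the restriction to lines in \cite[Section~4]{HHNTT}.

Choose a Euclidean norm on $E$ with $\|z\|\le|z|\le d\|z\|$. Then $f(z)\ge-1$ whenever $|z|\le1$. The classical S-lemma \cite{PT} gives $\nu\ge0$ such that
\begin{equation}\label{classical}
f(z)+1+\nu(|z|^2-1)\ge0\qquad(z\in E).
\end{equation}
Taking $z=0$ shows that $\nu\le1$.

\smallskip
\emph{Case 1: $\nu\le d^{-2}$.} Take $\lambda=\nu d^2$. By \eqref{classical}, the left side of \eqref{goal} is at least $-1-\nu(d^2-1)\ge-1-\varepsilon$.

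\smallskip
\emph{Case 2: $\nu>d^{-2}$.} Take $\lambda=1$ and put $\sigma=1-\nu\in[0,\varepsilon)$. For $u\in E$ with $\|u\|=1$, let $a=q(u)+1$ and $b=\ell(u)$. Since $f(\pm u)\ge-1$, we have $a\ge|b|$. At $z=ru$, inequality \eqref{goal} reads $ar^2+br+\varepsilon\ge0$. Thus we need $b^2\le4a\varepsilon$.

If $a\le4\varepsilon$, this follows from $b^2\le a^2$. If $a>4\varepsilon$, then $\sigma d^2\le2\varepsilon<a$. The discriminant of \eqref{classical} along $\R u$ now gives
$$
b^2\le4\sigma\big(q(u)+\nu d^2\big)=4\sigma a+4\sigma d^2(\varepsilon-\sigma)\le4a\varepsilon .
$$

\medskip\noindent
\emph{Lower bound.} Fix $E$ and take the Euclidean norm in \eqref{john}. We may assume that $t_1\ge2/3$. Putting $z=u_1$ in \eqref{john} shows that $t_1\le1$ and that some $k\ne1$ satisfies
$$
\langle u_1,u_k\rangle^2\le\frac{1-t_1}{2-t_1}\le\frac14.
$$
Call these two vectors $u$ and $v$. By the definition of $d(E)$, there is a nonzero $w\in E$ with $|w|\ge d(E)\|w\|$. After changing the signs of $u$ and $v$ if necessary and rescaling $w$, we have $w=tu+(1-t)v$ with $t\in[0,1]$. Put $c=\langle u,v\rangle$, so that $|c|\le1/2$.

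Choose linear functionals $\ell_u,\ell_v$ on $\R^n$ of dual norm one with $\ell_u(u)=\ell_v(v)=1$. On $E$ they are dominated by $|\cdot|$, so there they equal $\langle u,\cdot\rangle$ and $\langle v,\cdot\rangle$. Let
$$
f=(1-\ell_u)(1-\ell_v)-1.
$$
Then $f(0)=0$ and $P(f)=-1$. The quadratic part of $f$ equals $-(1-c)^2$ at $u-v$, while $\|u-v\|^2\le2(1-c)$. Hence the Lagrangian is unbounded below unless $\lambda\ge(1-c)/2$. Next,
$$
f(w)+1=t(1-t)(1-c)^2=\frac{1-c}2\,(1-|w|^2),\qquad|w|^2\ge\frac{1+c}2,\qquad\|w\|\le1.
$$
For $\lambda\ge(1-c)/2$ it follows that
$$
f(w)+\lambda(\|w\|^2-1)\le-1-\frac{1-c}2\big(|w|^2-\|w\|^2\big)\le-1-\frac{1-c^2}4\big(1-d(E)^{-2}\big).
$$
Since $(1-c^2)/4\ge3/16$, taking the supremum over $E$ proves the lower bound.

\medskip\noindent
\emph{Parallelogram sections.} Suppose that $\|z\|=\max\{|z_1|,|z_2|\}$ in suitable coordinates on $E$. Extend the coordinates to functionals $\ell_1,\ell_2$ of dual norm one on $\R^n$. Let $f=(1-\ell_1)(1-\ell_2)-1$, so that $P(f)=-1$. For $\lambda<1$, the Lagrangian is unbounded below in the direction $(1,-1)$. For $\lambda\ge1$, its value at $(\frac12,\frac12)$ is $-\frac34-\frac34\lambda\le-\frac32$. Thus $\Gamma(\|\cdot\|)=3/2$. Every norm on $\R$ is Euclidean, so $\Gamma_1=3/2$.
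\end{proof}

In particular, the hidden convexity of the classical trust-region system extends to no other norm.

\begin{corollary}
The set $\U(f,\|\cdot\|^2)$ is convex for every quadratic function $f$ if and only if the norm is Euclidean. If it is not Euclidean, convexity fails for some $f$ whose Hessian has rank two.
\end{corollary}

\begin{proof}
The Euclidean case is Polyak's theorem \cite{Polyak}. Otherwise, the proof of the lower bound gives such an $f$ with $D(f)<P(f)$. By Lemma~\ref{dual}(a), the set is not convex.
\end{proof}

\section{Quadratic systems and the S-lemma}

We return to the setting of \cite{HHNTT}, with homogeneous constraints. Let $f$ be quadratic with $f(0)=0$. Let $g_k(x)=x^TB_kx$ for $k=1,\ldots,M$, where every $B_k\succeq0$ and at least one $B_k\succ0$. Then $({\rm H}_1)$ holds for a large multiplier, but $({\rm H}_2)$ need not hold.

Partition $\{1,\ldots,M\}$ into nonempty groups $I_1,\ldots,I_m$ and put
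$$
V:=\{(r,\omega)\in\R\times\R^m:\ \exists x\ \text{with}\ f(x)\le r\ \text{and}\ g_k(x)\le\omega_i\ \text{for all } i \text{ and } k\in I_i\}.
$$
This is the section of $\U(f,g_1,\ldots,g_M)$ on which the right-hand sides agree within each group. It is convex under $({\rm H}_1)$ and $({\rm H}_2)$. The next theorem describes what remains without $({\rm H}_2)$. The bound depends on neither $n$ nor $M$.

\begin{theorem}\label{groups}
Under the above assumptions,
$$
(r,\omega)\in\conv V,\quad\omega>0\qquad\Longrightarrow\qquad(r/\Gamma_m,\omega)\in V.
$$
The constant $\Gamma_m$ cannot be replaced by any $\gamma\in[1,\Gamma_m)$, even if all $B_k$ are positive definite. Thus the best constant is $3/2$ for one group, and $(2+o(1))\sqrt m$ for $m$ groups as $m\to\infty$.
\end{theorem}

\begin{proof}
The seminorms $N_i=(\max_{k\in I_i}g_k/\omega_i)^{1/2}$ form an admissible system. If $(r,\omega)\in\conv V$, then Lemma~\ref{dual}(a) gives $r\ge D(f)\ge\Gamma_mP(f)$. Since $P(f)$ is attained, $(r/\Gamma_m,\omega)\in V$.

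Now let $1\le\gamma<\Gamma_m$. By Lemma~\ref{dual}(b), there are an admissible system $N$, a normalized $h$, and a vector $Z$, feasible on average, with $\E h(Z)>\gamma$. Multiplying $Z$ by a number slightly smaller than one, we may assume that $\E N_i(Z)^2<1$ for all $i$.

For $\eta>0$, polyhedral approximation of the seminorm $N_i$ gives finitely many linear forms $\ell_k$, $k\in I_i$, with
$$
N_i\le\max_{k\in I_i}|\ell_k|\le(1+\eta)N_i .
$$
Put $g_k=\ell_k^2+\eta\|\cdot\|_2^2$ and $f=-h$. For small $\eta$ we have $\E\max_{k\in I_i}g_k(Z)\le1$ for all $i$. Hence $(r,\mathbf 1)\in\conv V$ with $r=-\E h(Z)<-\gamma$. On the other hand, the inequalities $g_k(x)\le1$ force $x\in K$, and then $f(x)\ge-1$. So $(r/\gamma,\mathbf 1)\notin V$.
\end{proof}

\begin{example}
For one group, two ellipses suffice. Let $f(x)=x_1x_2-x_1-x_2$ and $g_k(x)=x_k^2+\eta\|x\|_2^2$ for $k=1,2$. The last part of the proof of Theorem~\ref{one} and the approximation above show that the constant needed for this system tends to $3/2$ as $\eta\downarrow0$.
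\end{example}

The equivalence between the S-lemma and strong duality in \cite[Theorem~5.1]{HHNTT} has the following quantitative form.

\begin{corollary}
Let $N$ be admissible, and let $F$ be a quadratic function with $F\ge0$ on $K$. Then there is $\lambda\in\R^m_+$ such that
$$
F(x)+\sum_{i=1}^m\lambda_i\big(N_i(x)^2-1\big)\ge-\big(\Gamma(N)-1\big)F(0)\qquad\text{for all }x\in\R^n.
$$
No smaller nonnegative coefficient of $F(0)$ works for all such $F$. Over all admissible systems, the optimal coefficient is $1/2$ for $m=1$, and $(2+o(1))\sqrt m$ as $m\to\infty$.
\end{corollary}

\begin{proof}
For $f=F-F(0)$ we have $P(f)\ge-F(0)$, so $D(f)\ge-\Gamma(N)F(0)$. The dual value is attained by Lemma~\ref{dual}(a). Conversely, suppose that a coefficient $\delta\ge0$ works for all $F$. Given $f$ with $f(0)=0$, take $F=f-P(f)$. This yields $D(f)\ge(1+\delta)P(f)$, so $\delta\ge\Gamma(N)-1$. The last statement follows from Theorems~\ref{main} and~\ref{one}.
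\end{proof}

\section{Conclusions}

For a quadratic objective and $m$ centered squared seminorm constraints with a bounded feasible set, hidden convexity survives up to a factor independent of the dimension. The best factor is $3/2$ for $m=1$ and is asymptotic to $2\sqrt m$. It is also the exact loss on grouped sections of homogeneous convex quadratic constraint systems when $({\rm H}_2)$ is omitted. For $\ell_p$ constraints we have found the leading term for every fixed $p$.

These results concern the value of the dual problem. We make no claim that it can be computed efficiently for non-Euclidean norms. We have not determined the exact value of $\Gamma_m$ for any $m\ge2$, nor the best lower constant in Theorem~\ref{one}.

\end{document}
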